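\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}

\title{Online minimum search for the planar Gaussian free field:\\ the optimal error for a given budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how low a value of the Gaussian free field on an $N\times N$ square can be found with $q$ adaptive look-ups. The minimum is about $-2\ln N$. For $q\leq \ln^2N$, the best expected value is of order $-q^{1/4}(\ln N)^{1/2}$. For $q=K\ln^2N$ with $K\to\infty$, the least expected distance to the minimum is $(\pi^2+o(1))\ln N/\ln^2K+O(\ln\ln N)$. Versions of the bisection method attain both rates. That no other search does better follows from an inequality for the capacity of the set of points looked up.
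\end{abstract}

\section{Introduction and main result}

Suppose that a function on a very large set can only be inspected one point at a time, and that we can pay for $q$ inspections. How low a value can we expect to find?

Wu and Starr \cite{WuStarr} considered such a search for the Brownian bridge. Their bisection method samples a window, passes to a smaller window around the best sample, and repeats. It locates the arg-min to accuracy $\delta$ at a cost polynomial in $|\ln\delta|$.

The Brownian bridge is the Gaussian free field on an interval. We treat the free field on a square. It has the same fill-in property, but now every scale contributes the same variance. So one sample says very little about its window, and later scales can overturn any early decision.

\subsection{Online minimization in the planar free field}

Let $N=2^m$ with $m\geq3$, let $n=\ln N$, and let $V=(0,N)^2\cap\Z^2$. For finitely supported functions on $\Z^2$, put
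$$
\En(f,g)=\frac1{2\pi}\sum_{\text{edges }\{a,b\}}(f(a)-f(b))(g(a)-g(b)),\qquad \|f\|^2=\En(f,f).
$$
The free field $h$ on $V$ vanishes off $V$ and has density proportional to $e^{-\|h\|^2/2}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A \emph{search with budget $q$} looks up $h$ at $q$ points and then names a point $\hat x\in V$. Each choice may be any measurable function of the values seen so far and of an independent random seed. The field may exist in advance, or its values may be generated online from their conditional laws. Taking the optimum over all such searches, define
$$
v_N(q)=\sup\E[-h(\hat x)],\qquad e_N(q)=\inf\E\big[h(\hat x)-\min h\big].
$$

Let $L_k=2^{-k}N$. The \emph{cells of level $k$} are the $4^k$ half-open squares of side $L_k$ which tile $[0,N)^2$. Let $S$ be a cell with side $L$ and centre $c_S$. We write $aS$ for the set of lattice points strictly inside the concentric square of side $aL$, and $S^\circ=1S$. A sub-cell of side $2^{-k}L$ has \emph{depth} $k$ in $S$. Given an integer $r$, the \emph{core} of $S$ is the closed concentric square of side $2^{-r}L$. It is made of four cells of depth $r+1$.

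Let $H^U(x,\cdot)$ be the exit distribution from $U$ of simple random walk started at $x$. For $L\geq2$, the quality of $S$ is measured by the boundary average
$$
Y_S(h)=\sum_wH^{S^\circ}(c_S,w)\,h(w).
$$
Given $p$, we fix a list $w_1,\dots,w_p$ of boundary points of $S$ such that the mean $A_S(h)=p^{-1}\sum_ih(w_i)$ satisfies
\begin{equation}\label{eq:list}
\Var\big(A_S(h)-Y_S(h)\big)\leq Cn/p.
\end{equation}
Such a list exists because $\Var h(w)\leq Cn$, so that independent draws from $H^{S^\circ}(c_S,\cdot)$ satisfy the bound on average. (This is Maurey's empirical method.) Computing $A_S(h)$ costs $p$ look-ups.

\medskip\noindent
\underline{\bf Pseudo-code 1 : Duel}\\
\underline{\sc Inputs:}\quad A cell $S$ and integers $\ell,r,p$.\\
\underline{\sc Step:}\quad Take two cells $R^+,R^-$ of depth $\ell$, in opposite corners of the core.\\
\underline{\sc Output:}\quad The one with the smaller $A_R(h)$.

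\medskip\noindent
\underline{\bf Pseudo-code 2 : Beam}\\
\underline{\sc Inputs:}\quad A cell $S$ and integers $\ell,r,p,b$.\\
\underline{\sc Initialization:}\quad Let $\mathcal B$ consist of the four cells of the core of $S$.\\
\underline{\sc For loop:}\quad For each depth $k=r+2,\dots,\ell$, do the following.\\
\indent Replace each cell of $\mathcal B$ by its four children.\\
\indent Keep only the (at most) $b$ cells with the smallest $A_R(h)$.\\
\underline{\sc Output:}\quad The cell of $\mathcal B$ with the smallest $A_R(h)$.

\medskip\noindent
\underline{\bf Pseudo-code 3 : Basic algorithm}\\
\underline{\sc Inputs:}\quad Depths $\ell_0,\dots,\ell_{J-1}$ with sum at most $m-1$, and $r,p,b$.\\
\underline{\sc Initialization:}\quad Let $S_0=[0,N)^2$.\\
\underline{\sc For loop:}\quad For each stage $j=0,\dots,J-1$, do the following.\\
\indent Run Duel, or Beam, on $S_j$ with depth $\ell_j$. Call the output $S_{j+1}$.\\
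\underline{\sc Output:}\quad The centre $\hat x$ of $S_J$.

\begin{theorem}\label{thm:main}
{\rm(i)} For $1\leq q\leq n^2$,
$$
c\,q^{1/4}n^{1/2}\ \leq\ v_N(q)\ \leq\ C\,q^{1/4}n^{1/2}.
$$
{\rm(ii)} For every $\eps>0$ there are $K_0$ and $C_\eps$ such that, for all $N$ and all $q=Kn^2$ with $K\geq K_0$,
$$
\left|\,e_N(q)-\frac{\pi^2n}{\ln^2K}\,\right|\ \leq\ \frac{\eps\,n}{\ln^2K}+C_\eps\ln n.
$$
The basic algorithm attains {\rm(i)} with Duel, once $q$ exceeds a constant, and it attains {\rm(ii)} with Beam.
\end{theorem}

To express this as a cost, let $q_N(\eta)$ be the least budget with which one can achieve $\E h(\hat x)\leq(1-\eta)\,\E\min h$. By the theorem and Fact 5 below, $q_N(\eta)$ is of exact order $\ln^2N$ for each fixed $\eta\in(0,1)$. Moreover,
$$
q_N(\eta)=\ln^2N\cdot\exp\left(\frac{\pi+o(1)}{\sqrt{2\eta}}\right)
\qquad\text{when }\eta\to0\text{ and }\frac{\eta\ln N}{\ln\ln N}\to\infty.
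$$

We recall what is known for related problems. In one dimension, Odlyzko \cite{Odlyzko} found the cost of an error-free search of a simple random walk. For Brownian motion, Calvin, Hefter and Herzwurm \cite{CHH} obtained errors smaller than any power of the budget. Grill, Valko and Munos \cite{GVM} reached accuracy $\delta$ with $O(\ln^2\delta)$ look-ups.

The closest earlier work concerns branching random walk on a tree of height $n$, where the increments along the edges can be read directly. Karp and Pearl \cite{KP} and Aldous \cite{Aldous} gave linear-time searches for a nearly optimal leaf. Pemantle's lower bound \cite{Pemantle}, combined with the survival estimate of Gantert, Hu and Shi \cite{GHS}, shows for Bernoulli increments that a fixed relative error $\eta$ costs $n\exp(\Theta(\eta^{-1/2}))$. See \cite{ABM,HM} for further hardness results on trees. The form $\pi^2/\ln^2K$ is the one predicted by Brunet and Derrida \cite{BD}, and proved by B\'erard and Gou\'er\'e \cite{BG}, for the speed lost under one particular rule, that of keeping the best $K$ particles.

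In our problem only point values can be read, and each carries noise from all the finer scales. This changes $n$ into $n^2$, and it creates the regime (i). We show that the Brunet--Derrida loss, with its exact constant, is then a limit for every search. We know of no published result on this trade-off for the free field.

We borrow three ideas. Counting the lucky events that a search can meet is from \cite{Pemantle}. The second moment method in a strip is from \cite{Kesten,GHS}. The walk in Section 2 is a version of the concentric decomposition of \cite{BL}. The new ingredient is the use of capacity in Section 2.

The following standard facts are used below; see \cite{Biskup,LL} for the first three. For finite $U$, let $G^U$ be $\pi/2$ times the Green function of simple random walk killed outside $U$. Thus $\En(G^U(x,\cdot),f)=f(x)$ if $f$ vanishes off $U$. The covariance of $h$ is $G^V$, and $\Var\En(h,f)=\|f\|^2$ if $f$ vanishes off $V$.

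\begin{itemize}
\item {\bf Fact 1:} For $U\subset V$ we have $h=h^U+\varphi_U$. Here $\varphi_U$ equals $h$ off $U$ and is harmonic on $U$. The field $h^U(x)=\En(h,G^U(x,\cdot))$ is a free field on $U$, independent of the values of $h$ off $U$.
\item {\bf Fact 2:} If $U$ is the inside of a lattice rectangle and $x\in U$, then, uniformly,
$$G^U(x,z)=\ln_+\frac{\dist(x,U^c)}{1\vee|x-z|}+O(1).$$
(Compare $U$ with a disc and with a half-plane.)
\item {\bf Fact 3:} If $U$ is the inside of a lattice square of side $L$, and $x,x'$ are at distance at least $L/8$ from its boundary, then $H^U(x,w)\leq C/L$ and $|H^U(x,w)-H^U(x',w)|\leq C|x-x'|/L^2$.
\item {\bf Fact 4:} Brownian motion killed outside $(0,a)$ has transition density $\frac2a\sum_{j\geq1}e^{-j^2\pi^2u/2a^2}\sin\frac{j\pi x}a\sin\frac{j\pi x'}a$ at time $u$. So it survives with probability at most $Ce^{-\pi^2u/2a^2}$. For $u\geq a^2/2$ the density is at least half of its first term.
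\item {\bf Fact 5:} Bramson and Zeitouni \cite{BZ} proved $\E\min h=-2n+\frac34\ln n+O(1)$.
\end{itemize}

\section{A capacity certificate}

The algorithm does not use this section. Its purpose is to certify that no search can do better. Fix any search with budget $q$. Let $Q$ be the set of points it looks up, and let $\mathcal F$ be generated by the seed and the values seen.

For a cell $S$, put $\widehat S=3S\cap V$. For $x\in V$, let $U_k(x)=\widehat S$, where $S$ is the cell of level $k$ containing $x$. These sets decrease with $k$, and $U_0(x)=V$. Define
$$
X_k(x)=\varphi_{U_k(x)}(x),\qquad t_k(x)=\Var X_k(x),\qquad D_k(x)=X_k(x)+2k\ln2.
$$
By Fact 1, the sequence $0=X_0(x),\dots,X_m(x),h(x)$ is a Gaussian walk with independent increments. With $d(x)=\dist(x,V^c)$, Fact 2 gives
\begin{equation}\label{eq:clock}
t_k(x)=\ln_+\big(d(x)/L_k\big)+O(1),\qquad \Var h(x)=\ln d(x)+O(1).
\end{equation}
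We will show that a large drop of $D_k(\hat x)$ has to be paid for with capacity, and that a search has only a limited amount of capacity to spend.

For $A\subset U$, let $\capa(A,U)$ be the minimum of $\|e\|^2$ over functions with $e=1$ on $A$ and $e=0$ off $U$. It is increasing and subadditive in $A$, it is decreasing in $U$, and $\capa(\{x\},U)=1/G^U(x,x)$. The minimizer takes values in $[0,1]$. It has the form $\sum_{x\in A}\rho(x)G^U(x,\cdot)$, where $\rho\geq0$ has total mass $\capa(A,U)$. For a cell $R$, put
$$
\kappa(R)=\capa(Q\cap3R,\,5R).
$$

\begin{lemma}\label{lem:cap}
For $k\leq m-1$, the sum of $\kappa(R)^2$ over all cells of level at most $k$ is at most $Cq/(m-k)$.
\end{lemma}

\begin{proof}
Let $\kappa_0(R)=\capa(Q\cap R,3R)$. By subadditivity and monotonicity, $\kappa(R)$ is at most the sum of $\kappa_0$ over $R$ and its neighbours of the same level. So it suffices to treat $\kappa_0$.

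Let $R'$ be a child of $R$. Linear cut-offs give an absolute constant $C_0$ with two properties. First, $\kappa_0\leq C_0$ for all cells. Second, there is a function $\chi$ with $\|\chi\|^2\leq C_0$ which equals $1$ on $3R'$ and its boundary, and vanishes off $3R$. Let $e$ be the minimizer for $\kappa_0(R')$. No edge contributes to both $\|e\|^2$ and $\|\chi\|^2$. Testing with $\alpha e+(1-\alpha)\chi$, and optimizing in $\alpha$, gives
$$
\capa(Q\cap R',3R)\leq\frac{C_0\,\kappa_0(R')}{C_0+\kappa_0(R')}\leq\kappa_0(R')-\frac{\kappa_0(R')^2}{2C_0}.
$$
Let $\Sigma_i$ be the sum of $\kappa_0$ over level $i$. By subadditivity,
$$
\sum_{R'\text{ of level }i}\kappa_0(R')^2\leq2C_0(\Sigma_i-\Sigma_{i-1})\qquad(i\geq1).
$$
Level $0$ contributes at most $C_0\Sigma_0$. So the total telescopes to at most $2C_0\Sigma_k$. By Fact 2, a single point of a cell $R$ of level $k$ has capacity at most $C/(m-k)$ in $3R$. Hence $\Sigma_k\leq Cq/(m-k)$.
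\end{proof}

For $f$ vanishing off $V$, put
$$
M(f)=\E[\En(h,f)\mid\mathcal F],\qquad I(f)=\min\{\|g\|^2: g=f\text{ on }Q,\ g=0\text{ off }V\}.
$$

\begin{lemma}\label{lem:mart}
We have $\E M(f)^4\leq36\,\E I(f)^2$. For every $B\in\mathcal F$,
$$
\E\big[e^{-2\En(h,f)};B\big]\leq Ce^{2\|f\|^2}\big(\Pb(B)+\E I(f)^2\big).
$$
\end{lemma}

\begin{proof}
Define $M_i$ and $I_i$ in the same way from the first $i$ look-ups. Then $I_i$ is the squared norm of the projection of $f$ on the span of the functions $G^V(x,\cdot)$, for these $i$ points $x$. Given the seed and the first $i$ values, $\En(h,f)$ is Gaussian with mean $M_i$ and variance $\|f\|^2-I_i$. The next point is then determined, and $M_{i+1}-M_i$ is centred Gaussian with variance $I_{i+1}-I_i$. Writing $M=M(f)$ and $I=I(f)\leq\|f\|^2$, we get $\E e^{\lambda M-\lambda^2I/2}=1$ for all real $\lambda$. Expanding in $\lambda$, each of
$$
M,\qquad M^2-I,\qquad M^3-3MI,\qquad M^4-6M^2I+3I^2
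$$
has mean zero. The last of these gives $\E M^4\leq6\,\E M^2I$, and Cauchy--Schwarz proves the first claim.

Next, $\E[e^{-2\En(h,f)}\mid\mathcal F]=e^{2\|f\|^2}\Lambda$, where $\Lambda=e^{-2M-2I}$. The polynomial
$$
P=1-2M+2(M^2-I)-\tfrac43(M^3-3MI)
$$
has mean $1$, as does $\Lambda$. Let $O=\{|M|\leq1,\ I\leq1\}$. On $O$ we have $\Lambda\leq e^2$ and, by Taylor's theorem, $|\Lambda-P|\leq C(M^4+I^2)$. Off $O$ we have $|P|\leq C(M^4+I^2)$. Therefore
$$
\E[\Lambda;O^c]=\E[P;O^c]-\E[\Lambda-P;O]\leq C\,\E I^2,
$$
and $\E[\Lambda;B]\leq e^2\Pb(B)+C\,\E I^2$.
\end{proof}

Now let $s<t\leq m-1$ and $j=t-s$. Let $S$ be a cell of level $t$ inside a cell $R$ of level $s$, and put
$$
f_z=G^{\widehat R}(z,\cdot)-G^{\widehat S}(z,\cdot),\qquad
\psi_S(z)=\En(h,f_z)=\varphi_{\widehat S}(z)-\varphi_{\widehat R}(z).
$$
The function $\psi_S$ is harmonic on $\widehat S$ and vanishes off $V$. It equals $X_t-X_s$ on $S\cap V$.

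\begin{lemma}\label{lem:local}
For $z$ on the boundary of $2S$, we have $\|f_z\|^2\leq j\ln2+C$ and $I(f_z)\leq Cj^2\kappa(R)$.
\end{lemma}

\begin{proof}
We may assume $z\in V$, since otherwise $f_z=0$. Write $f=f_z$. The distance from $z$ to $\widehat R^c$ is at most $4\cdot2^j$ times its distance to $\widehat S^c$. So Fact 2 gives $0\leq f\leq j\ln2+C$. Since $\|f\|^2=f(z)$, the first claim follows.

Let $e=\sum_x\rho(x)G^{5R}(x,\cdot)$ be the minimizer for $\kappa(R)$. The product $fe$ agrees with $f$ on $Q$, so $I(f)\leq\|fe\|^2$. Expanding edge by edge gives the identity
$$
\|fe\|^2=\En(f,fe^2)+\frac1{2\pi}\sum_{\{a,b\}}f(a)f(b)\big(e(a)-e(b)\big)^2.
$$
The second term is at most $Cj^2\kappa(R)$. The first equals $\sum_wH^{\widehat S}(z,w)f(w)e(w)^2$, because $fe^2$ vanishes off $\widehat R$. Since $H^{\widehat S}(z,w)\leq H^{3S}(z,w)$ for $w\in V$, it is at most $Cj$ times
$$
\sum_wH^{3S}(z,w)e(w)=\sum_x\rho(x)\big(G^{5R}(z,x)-G^{3S}(z,x)\big)\leq Cj\,\kappa(R).
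$$
The last step is Fact 2 again.
\end{proof}

Let $\Gamma_s$ be the expected sum of $\kappa(R)^2$ over the cells of level $s$.

\begin{corollary}\label{cor:drop}
For $0\leq s<t\leq m-1$,
\begin{align}
\big|\E[X_{s+1}(\hat x)-X_s(\hat x)]\big|&\leq C\,\Gamma_s^{1/4},\label{eq:step}\\
\E\,e^{2(D_s(\hat x)-D_t(\hat x))}&\leq C+C(t-s)^4\,\Gamma_s.\label{eq:drop}
\end{align}
\end{corollary}

\begin{proof}
Let $\nu_S$ be the uniform law on the boundary of $2S$. Suppose that $\psi$ is harmonic on $\widehat S$ and zero off $V$, and that $\Phi\geq0$ is convex. Stop a random walk from $x\in S\cap V$ when it leaves $2S\cap V$. Jensen's inequality and Fact 3 give
\begin{equation}\label{eq:mean}
\Phi(\psi(x))\leq\Phi(0)+C\int\Phi(\psi)\,d\nu_S.
\end{equation}

For \eqref{eq:step}, take $t=s+1$. Apply \eqref{eq:mean} to the fourth power of $\E[\psi_S(z)\mid\mathcal F]=M(f_z)$, and sum over $S$. As $\hat x$ is $\mathcal F$-measurable, Lemmas \ref{lem:mart} and \ref{lem:local} show that $\E[X_{s+1}(\hat x)-X_s(\hat x)\mid\mathcal F]$ has fourth moment at most $C\Gamma_s$.

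For \eqref{eq:drop}, apply \eqref{eq:mean} to $e^{-2\psi_S}$. The same two lemmas, with $B=\{\hat x\in S\}$, give
$$
\E\big[e^{-2\psi_S(\hat x)};\hat x\in S\big]\leq C4^j\big(\Pb(\hat x\in S)+j^4\,\E\kappa(R)^2\big).
$$
On $S$ we have $e^{2(D_s-D_t)}=16^{-j}e^{-2\psi_S}$. Now sum over $S$, noting that each $R$ contains $4^j$ cells $S$.
\end{proof}

\section{Proofs}

\subsection{No search does better: small budgets}

Group the levels $s\leq m-2$ according to $2^i\leq m-s<2^{i+1}$. A group has at most $2^i$ members. By Lemma \ref{lem:cap}, its values of $\Gamma_s$ add up to at most $Cq2^{-i}$. By \eqref{eq:step} and H\"older's inequality, the group contributes at most
$$
C\,2^{3i/4}(q2^{-i})^{1/4}=Cq^{1/4}2^{i/2}
$$
to $|\E X_{m-1}(\hat x)|$. The sum over $2^i\leq m$ is at most $Cq^{1/4}n^{1/2}$. The Gaussian variables $h(x)-X_{m-1}(x)$ have bounded variance, so their largest modulus has mean at most $Cn^{1/2}$. This proves the upper bound in (i).

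\subsection{No search does better: large budgets}

Fix $\eps\in(0,1/4)$, let $K$ be large in terms of $\eps$, and put $y=\frac{1+\eps}2\ln K$. If $y>\sqrt n$, the lower bound in (ii) follows from $e_N\geq0$. So assume $y\leq\sqrt n$, and put
$$
\ell=\lceil y^2\ln y\rceil,\qquad k_*=\lfloor m-m/y\rfloor.
$$
A \emph{block} is a set of levels $\{i\ell,\dots,(i+1)\ell\}$ contained in $[0,k_*]$. Call it \emph{lucky} for $x$ if it contains levels $s<t$ with $D_s(x)-D_t(x)>y$. Let $\mathcal N(x)$ count the lucky blocks. By Markov's inequality, \eqref{eq:drop} and Lemma \ref{lem:cap},
\begin{equation}\label{eq:few}
\ell\,\E\mathcal N(\hat x)\leq Ce^{-2y}\ell^6\Big(m+\frac{qy}m\Big)\leq CK^{-\eps}\ell^6y\,n\leq\frac n{y^3}.
\end{equation}
It remains to show that no point with few lucky blocks is very low.

Put $\omega=\pi/((1+3\eps)y)$ and $\theta=\omega\cot(\omega\eps y)$, so that $0<\theta\leq1/(\eps y)$. Let $W$ be a standard Brownian motion, with running maximum $\overline W$. By It\^o's formula and the choice of $\theta$,
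$$
e^{\omega^2u/2-\theta\overline W_u}\,\sin\big(\omega(\overline W_u-W_u+\eps y)\big)
$$
is a local martingale in $u$. While $\overline W-W\leq(1+\eps)y$, the sine is at least its initial value, which is positive. Optional stopping therefore gives
\begin{equation}\label{eq:reflect}
\E\Big[e^{-\theta W_u};\ \max_{[0,u]}(\overline W-W)\leq(1+\eps)y\Big]\leq e^{2/\eps}e^{-\omega^2u/2}.
\end{equation}

Fix $x$, and call a block \emph{regular} if its first level $k$ has $L_k\leq d(x)$. Let $\Delta$ be the increment of $X(x)$ over a regular block, and let $u=\Var\Delta\leq C\ell$. Tilt the law by $e^{-2\Delta-2u}$. By \eqref{eq:clock}, the increments of $D(x)$ in the block become, up to a bounded error, those of $W$ observed at times with bounded gaps. With $\beta=2+\theta$, we get
\begin{equation}\label{eq:block}
\E\,e^{-\beta\Delta-\ell\mathbf 1_{\rm lucky}}=e^{(2+2\theta)u}\,\E\,e^{-\theta W_u-\ell\mathbf 1_{\rm lucky}}\leq3e^{2/\eps}\,e^{(2+2\theta-\omega^2/2)u}.
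\end{equation}
To see the inequality, note that $\theta^2u$ and $\omega^2u$ are at most $C_\eps\ln y$, and split the expectation into three parts.
\begin{itemize}
\item The event that the block is lucky contributes at most $e^{\theta^2u/2-\ell}\leq e^{-\omega^2u/2}$.
\item The event that $W$ oscillates by more than $\eps y/3$ within one gap has probability at most $C\ell e^{-c\eps^2y^2}$. By Cauchy--Schwarz it contributes at most $e^{-\omega^2u/2}$.
\item Outside these two events, $\overline W-W\leq(1+\eps)y$ throughout, and \eqref{eq:reflect} applies.
\end{itemize}

The part of $h(x)$ outside the regular blocks has variance $u'\leq C(\ell+m/y)$, by \eqref{eq:clock}. It contributes the factor $e^{\beta^2u'/2}=e^{(2+2\theta+\theta^2/2)u'}$. There are at most $m/\ell$ blocks, their increments are independent, and $\Var h(x)\leq n+C$. Multiplying the bounds \eqref{eq:block}, we obtain
$$
\ln\E\,e^{-\beta h(x)-\ell\mathcal N(x)}\leq\Big(2+2\theta-\frac{\omega^2}2\Big)n+C_\eps\Big(\frac n{y^2\ln y}+\ln n\Big).
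$$
For any random function $F$ on $V$, Jensen's inequality gives $\E F(\hat x)\leq\ln\sum_x\E e^{F(x)}$. Take $F=-\beta h-\ell\mathcal N$, and use $|V|\leq e^{2n}$ and \eqref{eq:few}. The result is
$$
\E h(\hat x)\geq-2n+\frac{\omega^2n}{2\beta}-C_\eps\Big(\frac n{y^2\ln y}+\ln n\Big).
$$
For large $K$ we have $\omega^2/(2\beta)\geq(1-C\eps)\pi^2/\ln^2K$. With Fact 5, and after renaming $\eps$, this is the lower bound on $e_N$ in (ii).

\subsection{Joining the stages}

We turn to the basic algorithm. Suppose that $\ell\leq\ell_j\leq2\ell$ for all $j$, and that $2\leq r\leq\ell-2$.

Every point looked up before stage $j$ lies on the grid lines of the level of $S_j$. Given the field on those lines, $S_j$ is determined, and by Fact 1 the field $g_j=h^{S_j^\circ}$ is a fresh free field on $S_j^\circ$. Write $\varphi_j=\varphi_{S_j^\circ}$, and let $\Omega_j$ be the oscillation of $\varphi_j$ over the core of $S_j$. For cells $R,R'$ in that core,
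\begin{equation}\label{eq:compare}
A_R(h)\leq A_{R'}(h)\quad\Longrightarrow\quad A_R(g_j)\leq A_{R'}(g_j)+\Omega_j.
\end{equation}
Also, given $S_j$, the bound \eqref{eq:list} holds with $g_j$ in place of $h$. Indeed, for a fixed cell $S$, passing from $h$ to $h^{S^\circ}$ removes an independent summand.

\begin{lemma}\label{lem:join}
We have $\E\Omega_j\leq C2^{-r}\ell$ for $j<J$, and
$$
\E h(\hat x)\leq\sum_{j<J}\E Y_{S_{j+1}}(g_j)+CJ2^{-r}\ell.
$$
\end{lemma}

\begin{proof}
Fix $i<j$. For a possible output $R$ of stage $i$, let $a_R$ be the mean of $|\varphi_{R^\circ}-\varphi_i|$ over the boundary of $\frac12R$. Given $S_i$, the values of $\varphi_{R^\circ}-\varphi_i$ there are centred Gaussians with variance at most $C\ell$, by Fact 2. So $\E\exp(a_R^2/C\ell)\leq2$ by Jensen's inequality. There are at most $4^{2\ell}$ possible $R$, and hence $\E a_{S_{i+1}}\leq\E\max_Ra_R\leq C\ell$.

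The function $\varphi_{i+1}-\varphi_i$ is harmonic on $S_{i+1}^\circ$, and the core of $S_j$ lies in the core of $S_{i+1}$. By Fact 3, its oscillation over the core of $S_j$ is at most
$$
C\,a_{S_{i+1}}\,2^{-r}\,\operatorname{side}(S_j)/\operatorname{side}(S_{i+1}).
$$
Since $\varphi_0=0$, summing over $i<j$ proves the first claim.

Next, $Y_{S_j}(h)=\varphi_j(c_{S_j})$ and $Y_{S_{j+1}}(h)=Y_{S_{j+1}}(g_j)+\varphi_j(c_{S_{j+1}})$. Thus $Y_{S_{j+1}}(h)-Y_{S_j}(h)\leq Y_{S_{j+1}}(g_j)+\Omega_j$. Finally $Y_{S_0}(h)=0$, and $\E h(\hat x)=\E Y_{S_J}(h)$ because $g_J$ is fresh.
\end{proof}

To study a single stage, let $g$ be a free field on $S^\circ$, where $S$ has side $L$. Form $U_k$, $X_k$ and $t_k$ from $g$, with depth in $S$ playing the role of level. Let $R$ be a cell of depth $k$ in the core, and let $x\in R$. By Fact 2, for every $z\in S^\circ$, both $\Cov(Y_R(g),g(z))$ and $\Cov(X_k(x),g(z))$ are equal to
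\begin{equation}\label{eq:cov}
\ln\frac{L}{(2^{-k}L)\vee|z-x|}+O(1).
\end{equation}
In particular, $\Var Y_R(g)$ and $t_k(x)$ are both $k\ln2+O(1)$.

\subsection{The duel}

Let every $\ell_j$ equal $\ell\leq m-1$, where $\ell$ exceeds a large constant. Take
$$
J=\lfloor(m-1)/\ell\rfloor,\qquad r=\lfloor\ell/2\rfloor,\qquad p=\lceil C_1n/\ell\rceil.
$$
By \eqref{eq:cov}, the difference $Y_{R^+}(g_j)-Y_{R^-}(g_j)$ has variance $2(\ell-r)\ln2+O(1)\geq\ell/2$. So the smaller of these two values has mean at most $-\sqrt\ell/4$. By \eqref{eq:list} and \eqref{eq:compare}, the chosen value exceeds the smaller one by at most $C\sqrt{\ell/C_1}+\E\Omega_j$ on average. For a large enough constant $C_1$, Lemma \ref{lem:join} gives
$$
\E h(\hat x)\leq-J\sqrt\ell/5\leq-cn/\sqrt\ell.
$$
The number of look-ups is $2pJ\leq C(n/\ell)^2$. Choose $\ell=\lceil C_2n/\sqrt q\rceil$ with $C_2$ large. This choice is allowed for $q_0\leq q\leq n^2$, where $q_0$ is a constant, and it proves the lower bound in (i) for these $q$.

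For $q<q_0$, one look-up is enough. Look at the centre $o$ of $V$, and output $o$ if $h(o)<0$, and $z=(1,1)$ otherwise. Then
$$
\E[-h(\hat x)]=\frac{G^V(o,o)-G^V(o,z)}{\sqrt{2\pi G^V(o,o)}}\geq c\sqrt n.
$$

\subsection{The beam}

Let $y$ be large, with $y\leq\sqrt n$, and set
$$
\ell=\min(m-1,\lceil y^{5/2}\rceil),\quad r=\lceil10\log_2y\rceil,\quad p=\lceil ny^4\rceil,\quad b=\lceil e^{2y+y^{3/4}}\rceil.
$$
Put $w=\ell/y^2$, so that $1\leq w\leq2\sqrt y$. Write $m-1$ as a sum of $J=\lfloor(m-1)/\ell\rfloor$ depths $\ell_j\in[\ell,2\ell]$.

Consider a stage of depth $\ell'=\ell_j$, with fresh field $g$. For a cell $R$ of depth $k$ in the core, put $Z_R=Y_R(g)+2k\ln2$.

\begin{lemma}\label{lem:path}
With probability at least $1-y^{-5}$, the core contains a cell $R^*$ of depth $\ell'$ such that
$$
Z_{R^*}\leq\frac{\pi^2\ell'\ln2}{4y^2}+C(\ln y+\sqrt w),
$$
and such that $Z_R\leq y+C\sqrt y$ for every cell $R\supseteq R^*$ in the core.
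\end{lemma}

\begin{proof}
Let $\gamma=\sqrt{4-\pi^2/y^2}$, so that $\gamma^2/2+\pi^2/(2y^2)=2$. Let $k_1=r+\lceil7\log_2y\rceil$. For the centre $x$ of a cell of depth $\ell'$ in the core, define
$$
W_k(x)=X_k(x)-X_{k_1}(x)+\gamma\big(t_k(x)-t_{k_1}(x)\big),\qquad k_1\leq k\leq\ell'.
$$
Let $E_x$ be the event that $W_k(x)\in[-1,y-1]$ for all these $k$, and $W_{\ell'}(x)\leq0$. The total variance of this walk is $u=(\ell'-k_1)\ln2+O(1)\geq y^2/2$. It is a centred Gaussian walk under the law $\Pb^x$ defined by
\begin{equation}\label{eq:tilt}
d\Pb/d\Pb^x=\exp\big(\gamma W_{\ell'}(x)-\gamma^2u/2\big).
\end{equation}

\emph{First moment.} Embed the walk in a Brownian motion. Fact 4 and \eqref{eq:tilt} give
$$
\Pb(E_x)\geq cy^{-3}4^{-(\ell'-k_1)}.
$$
Fix a cell $T$ of depth $k_1$ in the core, and let $\zeta$ count the centres $x\in T$ for which $E_x$ occurs. Then $\E\zeta\geq cy^{-3}$.

\emph{Second moment.} A centred Gaussian walk with at most $2\ell$ steps of bounded variance, and total variance $u'$, satisfies
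\begin{equation}\label{eq:range}
\Pb(\text{range}\leq y)\leq Cy\,e^{-\pi^2u'/2y^2}.
\end{equation}
Indeed, outside an event of probability $C\ell e^{-cy}$, the embedding Brownian motion moves by at most $\sqrt y$ in each step. If the walk has range at most $y$, the Brownian motion then stays in one of $2y$ fixed intervals of length $y+2\sqrt y+1$. Now apply Fact 4. Since $u'\leq Cy^{5/2}$, the longer interval costs only a constant factor, and the exceptional probability is negligible.

For centres $x,x'\in T$, let $s\in[k_1,\ell']$ be the last depth with $x'\in U_s(x)$. Given $x$ and $s$, there are at most $9\cdot4^{\ell'-s}$ choices of $x'$. Suppose first that $s+3\leq\ell'$, and let $s_-=\max(k_1,s-1)$. Then $E_x\cap E_{x'}$ implies both of the following events.
\begin{itemize}
\item[$F$:] $W(x)$ has range at most $y$ on $[k_1,s_-]$ and on $[s+3,\ell']$, and $W_{\ell'}(x)\leq0$.
\item[$F'$:] $W(x')$ has range at most $y$ on $[s+3,\ell']$, and its total increment there is at most $1$.
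\end{itemize}
The square $U'=U_{s+3}(x')$ lies inside $U_{s_-}(x)$, and it misses $U_{s+3}(x)$ and its boundary. So $F$ depends only on the values of $g$ off $U'$, while $F'$ depends only on $g^{U'}$. These events are therefore independent. Tilting as in \eqref{eq:tilt}, and using \eqref{eq:range}, we find
$$
\Pb(F)\leq Cy^24^{-(\ell'-k_1)},\qquad\Pb(F')\leq Cy\,4^{-(\ell'-s)}.
$$
For the boundedly many $x'$ with $s+3>\ell'$, we use $\Pb(E_x)\leq Cy\,4^{-(\ell'-k_1)}$. Summing gives $\E\zeta^2\leq Cy^3\ell\leq Cy^6$. Hence $\Pb(\zeta>0)\geq cy^{-12}$.

\emph{Repetition.} The count $\zeta$ depends only on $g^{3T}$. The core contains at least $y^{14}/9$ cells $T$ whose squares $3T$ are disjoint, and their counts are independent. So some $E_x$ occurs, with probability at least $1-e^{-cy^2}$.

\emph{Passing to boundary averages.} Let $R_k$ be the cell of depth $k$ containing $x$, and put
$$
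\xi_k(x)=\big(Y_{R_k}(g)-X_k(x)\big)-\big(Y_{R_{k_1}}(g)-X_{k_1}(x)\big).
$$
By \eqref{eq:cov}, this variable has bounded covariance with every $g(z)$. All the $Y$'s and $X$'s are averages of values of $g$. So $\xi_k(x)$ has bounded variance, and bounded mean under $\Pb^x$. By \eqref{eq:tilt},
$$
\Pb\big(E_x,\ \xi_k(x)>\lambda\big)\leq C4^{-(\ell'-k_1)}e^{Cw-c\lambda^2}\qquad(\lambda\geq0).
$$
Take $\lambda=C_3\sqrt{w+\ln y}$ with $C_3$ large. The sum over all $x$ and $k$ is then at most $y^{-6}$. Also, the core has at most $y^C$ cells of depth at most $k_1$, and their averages have variance at most $C\ln y$. So all of them satisfy $Z_R\leq C\ln y$, with probability at least $1-y^{-6}$.

Outside the three exceptional events, take $x$ for which $E_x$ occurs. For $k_1\leq k\leq\ell'$,
$$
Z_{R_k}\leq C\ln y+\lambda+W_k(x)+(2-\gamma)k\ln2.
$$
Since $2-\gamma=\pi^2/(4y^2)+O(y^{-4})$, the cell $R^*=R_{\ell'}$ has the required properties.
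\end{proof}

In addition to the event of Lemma \ref{lem:path}, the following hold with probability at least $1-Cy^{-5}$.
\begin{itemize}
\item[(a)] $\Omega_j\leq1$. This follows from Lemma \ref{lem:join} and Markov's inequality.
\item[(b)] $|A_R(g)-Y_R(g)|\leq1$ for all cells of depth at most $\ell'$ in the core. There are at most $4^{2\ell+1}$ of them, and each error has variance at most $Cy^{-4}$.
\item[(c)] At most $b$ of these cells have $Z_R\leq y+C\sqrt y+3$, with $C$ as in Lemma \ref{lem:path}. Indeed, a cell of depth $k$ has $\E e^{-2Z_R}\leq C4^{-k}$, so the expected number is at most $C\ell e^{2y+C\sqrt y}$.
\end{itemize}
By \eqref{eq:compare}, (a) and (b), a cell $R$ can be preferred to a cell $R'$ of the same depth only if $Z_R\leq Z_{R'}+3$. So, by (c), the beam never discards a cell containing $R^*$, and its output satisfies $Z_{S_{j+1}}\leq Z_{R^*}+3$.

On the exceptional event we bound $Z_{S_{j+1}}$ by $\max_R|Z_R|$, which has $L^2$ norm at most $C\ell$. By Cauchy--Schwarz this adds at most $C\ell y^{-5/2}\leq C$ to the mean. Thus
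$$
\E Y_{S_{j+1}}(g_j)\leq-\Big(2-\frac{\pi^2}{4y^2}\Big)\ell_j\ln2+C(\ln y+\sqrt w).
$$
Now sum over $j$ and apply Lemma \ref{lem:join}. Use $C\sqrt w\leq\eps w+C_\eps$, together with $Jw\leq m/y^2$ and $J\leq1+m/y^{5/2}$. For $y$ large in terms of $\eps$, we obtain
$$
\E h(\hat x)\leq-2n+(1+C\eps)\frac{\pi^2n}{4y^2}+C_\eps\ln n.
$$

The number of look-ups is at most $4bpm\leq Cn^2y^4e^{2y+y^{3/4}}$. Choose
$$
y=\min\Big(\frac{1-\eps}2\ln K,\ \sqrt n\Big).
$$
For large $K$, the number of look-ups is then at most $Kn^2$. The finitely many $N$ for which $\sqrt n$ is not large enough are absorbed into $C_\eps$. With Fact 5, and after renaming $\eps$, this is the upper bound on $e_N$ in (ii). The proof of Theorem \ref{thm:main} is complete.

\section{Summary and outlook}

We have found the trade-off between look-ups and accuracy for the minimum of the planar free field. Bisection is optimal, to the precision stated in the theorem, if it compares cells by boundary averages and keeps enough of them. The threshold $\ln^2N$ has a simple meaning. There are about $\ln N$ scales, and it takes about $\ln N$ look-ups to measure one cell. Lemma \ref{lem:cap} shows that reusing the same look-ups at many scales cannot avoid this cost.

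There are three limitations. We count look-ups, and not the arithmetic needed to prepare the lists in \eqref{eq:list} or to generate the field online. We do not identify the constant in (i). And because of the additive term, (ii) says only that $e_N(q)=O(\ln\ln N)$ once $\ln q$ exceeds $\sqrt{\ln N/\ln\ln N}$.

We conjecture that $v_N(\lfloor Kn^2\rfloor)/n$ converges to a limit $F(K)$ for each fixed $K>0$. By Theorem \ref{thm:main}, such a limit would be of order $K^{1/4}$ as $K\to0$, and would satisfy $2-F(K)\sim\pi^2/\ln^2K$ as $K\to\infty$. It would be interesting to describe $F$ as the value of a stationary control problem for the field seen from the shrinking window.

\end{document}
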